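\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\Eb}{\mathbb{E}_{\rm b}}
\newcommand{\Em}{\mathbb{E}_{\rm m}}
\newcommand{\Pb}{\mathbb{P}_{\rm b}}
\newcommand{\Pm}{\mathbb{P}_{\rm m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotic Damage of Invertible Linear Gaussian Control Systems under Information Leakage:\\ Repeated Signaling Game with Tapped or Disclosed Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, to first order in the horizon $T$, how much a control system loses when information about the defender's measurements reaches an attacker. The system is linear, the residual noise is Gaussian, the map from attack to residual is stably invertible, and the damage is quadratic. The players face a repeated signaling game with cumulative payoffs and arbitrary randomized strategies, in which the defender pays for damage and for unnecessary reactions. The value of the game is of order $n_T=\sqrt{(T\ln T)/2}$. Over all leaks of at most $Rn_T$ nats, the worst-case damage coefficient is shown to be the value $\Phi(R)$ of an explicit convex program. For a scalar residual, $\Phi/2$ runs from the squared $H_4$ norm of the damage dynamics at $R=0$ to the squared $H_\infty$ norm as $R\to\infty$. If the defender sees what has leaked, however, any $o(T)$ bits or samples leave the coefficient at $\Phi(0)$. Thus about $T^{2/3}$ randomly chosen measurements are worth as much as all measurements when they are read secretly, and nothing when the defender knows which ones were read. None of these coefficients depends on whether the attacker observes the reactions.
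\end{abstract}

\section{Introduction}

An attacker on a control system relies on the signals that it can alter and on the signals that it can read~\cite{Teixeira15}. An operator who decides which logs to encrypt, or whether an alarm may be visible on the network, needs to know what the second resource is worth.

Sasahara, Sar{\i}ta\c{s}, and Sandberg~\cite{SSS} asked how much resilience is gained by keeping the defender's measurements and reactions covert. They formulated a repeated signaling game with finite alphabets and myopic pure strategies. After truncating the hierarchy of beliefs, and assuming that the attacker never lets the defender's belief approach one, they proved that the attack eventually stops. That theorem neither measures the damage nor compares attackers with different information. Cumulative utilities, transient behavior, and the full hierarchy of beliefs were left open.

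This paper gives a quantitative answer for linear Gaussian systems with a stably invertible attack-to-residual map and quadratic damage. The attacker maximizes the cumulative damage. The defender minimizes the sum of this damage and the cost of reacting when no attacker is present. A reaction cancels the current damage and does not affect the residual. Information reaches the attacker through an arbitrary causal channel. We call the channel a \emph{tap} if its output is hidden from the defender, and a \emph{disclosure} if the defender sees the output too, as is the case for the defender's own alarms. Since we match the upper and lower values of the game, no assumption on beliefs is needed.

The analysis yields three findings, all to first order in the horizon $T$. First, the damage is of order $n_T=\sqrt{(T\ln T)/2}$, and its worst-case coefficient over taps of at most $Rn_T$ nats is the value $\Phi(R)$ of a convex program (Theorem~\ref{thm:tap}). The ratio $\Phi(\infty)/\Phi(0)$ is the benefit of complete secrecy. It equals one for memoryless damage and is unbounded over first-order systems. Second, disclosures act on a much larger scale. Any $o(T)$ disclosed bits or samples are harmless, and we find the exact cost of disclosing a fixed fraction of the residual variance through a Gaussian channel (Theorem~\ref{thm:dis}). Third, one and the same channel can be as damaging as full observation when it is a tap, and harmless when it is a disclosure (Theorem~\ref{thm:sep}). Resilience therefore depends on whether the defender knows what the attacker has seen. Hiding the optimal reactions themselves brings no first-order gain in any of these cases.

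The convergence result of~\cite{SSS} was extended to Markov decision processes in~\cite{SS24}. The closest quantitative studies constrain the Kullback--Leibler divergence of the attack. Bai, Pasqualetti, and Gupta~\cite{BPG} solve that problem for right-invertible systems under a metric that corresponds to memoryless damage here, so their optimal attack needs no measurements. Fang and Zhu~\cite{FZ} treat scalar systems and attacks independent of the noise, and our $\Phi(0)$ has the form of the weak-attack limit of their formula. An $H_\infty$-type impact measure for deterministic systems appears in~\cite{TSJ}, and Zhou and Hu~\cite{ZH} compare deterministic and adaptive attacks under a likelihood penalty. Square-root laws are known for covert communication~\cite{BGT,WWZ} and for covert control of Markov decision processes~\cite{SCG}, and side information is known to help a covert transmitter~\cite{LWKW}. Our attacks borrow the idea of whitening a signal by feedback from Schalkwijk and Kailath~\cite{SK} and Kyle~\cite{Kyle}, and their triangular form from Cover and Pombra~\cite{CP}. To our knowledge, the tradeoff between damage and leaked information and the separation between taps and disclosures are new.

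Section~\ref{sec:sys} introduces the system and the game. Section~\ref{sec:ana} states the results, Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:conc} concludes. The main proofs are in the Appendix.

\subsection*{Notation}
The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_{\rm F}$. Finite sequences are extended by zero, $\ip{u}{v}=\sum_k u_k^\top v_k$, and $|u|^2=\ip{u}{u}$. A matrix function $X(\omega)=\sum_jX_je^{-{\rm i}j\omega}$ always has real coefficients and acts on sequences by $(Xv)_k=\sum_jX_jv_{k-j}$. We put $\|X\|_2^2=\sum_j\|X_j\|_{\rm F}^2$ and $X^{[N]}=(X_{k-l})_{k,l=1}^N$. Inequalities between Hermitian functions hold at every $\omega$. A polynomial means a trigonometric polynomial. Information is measured in nats, limits are taken as $T\to\infty$, and
\[
 n_T:=\sqrt{(T\ln T)/2},\qquad \eps:=n_T/T,\qquad\text{so that}\quad T\eps^2=\tfrac12\ln T .
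\]

\section{Control System with Information Leakage}\label{sec:sys}

\subsection{Motivating Example}

The following discussion is informal. Consider a tank whose level deviation obeys $d_k=\lambda d_{k-1}+a_k$, where $a_k$ is a malicious inflow and $\lambda$ is close to one. A flow monitor sees $y_k=a_k+w_k$ with white noise $w_k$. To remain unnoticed, the attacker injects a random signal with variance of order $\eps$. A slowly varying signal moves the level most, but it makes $y_k$ predictable from the past, with a predicted mean of order $\eps$. The operator can test for this.

An attacker who reads all past measurements can subtract the predicted mean. Suppose that it reads each one only with probability $\rho$. It can still subtract an unbiased estimate, whose error has variance of order $\eps^2/\rho$. If the operator does not know which samples were read, this error is extra noise, negligible once $\rho\gg\eps$. If the operator does know, the error is itself a predictable mean of order $\eps/\sqrt\rho$, which for small $\rho$ exceeds the one it was meant to remove.

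\subsection{System Description}

The attacker is called the \emph{sender} and the defender the \emph{receiver}. At each step $k=1,\dots,T$, the sender chooses an action $a_k\in\mathbb{R}^m$.

\begin{assum}[Invertible Gaussian Monitoring]\label{as:sys}
The residual $y$ and the damage signal $d$ satisfy
\[
 y_k=a_k+w_k,\qquad d=Fa,
\]
where $w_k$ is a standard Gaussian vector independent of $a_k$ and of the past, and $F\neq0$ is a causal, stable, rational transfer matrix.
\end{assum}

We write $W:=F^*F$. Assumption~\ref{as:sys} is a normal form for a stable linear Gaussian loop monitored by a steady-state Kalman filter. An input attack $u$ adds $G_yu$ to the whitened innovation and $G_du$ to a performance output, where $G_y$ and $G_d$ are strictly causal. If $G_y$ is square and, apart from a one-step delay, has a causal stable inverse, we take $a=G_yu$ and $F=G_dG_y^{-1}$. This excludes zero-dynamics attacks, as input observability does in~\cite{SSS}.

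After $y_k$ is generated, a \emph{channel} draws a symbol $\ell_k$ in a standard Borel space from a conditional law given $(y_{1:k},\ell_{1:k-1})$ and delivers it to the sender. These laws may depend on $k$ and $T$ and are known to both players. The channel is a \emph{disclosure} if the receiver also observes $\ell_k$, and a \emph{tap} otherwise.

\subsection{Game Description}

The sender is malicious with prior probability $\pi\in(0,1)$ and benign otherwise. The corresponding laws are $\Pm$ and $\Pb$. The benign sender plays $a_k=0$. The malicious sender has a private random seed $\xi$. Under \emph{covert reaction}, $a_k$ is a measurable function of $(\xi,\ell_{1:k-1})$. Under \emph{overt reaction}, it may also depend on $r_{1:k-1}$.

The receiver chooses the reaction $r_k\in\{0,1\}$ from $y_{1:k}$, private randomness, and, for a disclosure, $\ell_{1:k}$. Choosing $r_k=1$ cancels the damage at step $k$, and costs $c>0$ if the sender is benign. The malicious sender maximizes $\Em[D]$, and the receiver minimizes $L$, where
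\[
 D:=\sum_{k=1}^T(1-r_k)|d_k|^2,\qquad L:=\pi\,\Em[D]+(1-\pi)\,c\,\Eb\Big[\sum_{k=1}^Tr_k\Big].
\]
The last term does not depend on the malicious strategy, so the malicious sender equivalently maximizes $L$. Define
\[
 \overline V:=\inf_{\text{receiver}}\ \sup_{\text{sender, overt reaction}}L,\qquad
 \underline V:=\sup_{\text{sender, covert reaction}}\ \inf_{\text{receiver}}L .
\]
The upper and lower values under either kind of reaction lie in $[\underline V,\overline V]$.

\subsection{Measures of Leaked Information}

The \emph{leakage} $I_T$ of a channel is the supremum of the mutual information $I(w_{1:T};\ell_{1:T}\,|\,\xi)$ over the sender's strategies under covert reaction. For example, a channel with at most $2^b$ possible output sequences has $I_T\le b\ln2$.

\begin{defin}[Sparse Channel]
A sequence of channels is \emph{sparse} if there are default symbols $\ell_k^\circ(\ell_{1:k-1})$ and numbers $b_T=o(T)$ such that, with $\Pb$-probability $1-O(T^{-1/2})$, we have $\ell_k\ne\ell_k^\circ$ at no more than $b_T$ steps.
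\end{defin}

The nondefault symbols may carry unlimited information. Every channel with $2^{o(T)}$ possible output sequences is sparse. Indeed, if the default is the symbol with the most continuations, every other symbol at least halves the number of continuations.

Two memoryless channels with a parameter $\rho_T\in[0,1]$ will be used. The \emph{sampling channel} emits $y_k$ with probability $\rho_T$ and a blank otherwise. The \emph{Gaussian channel} emits $\ell_k=\sqrt{\rho_T}\,y_k+\sqrt{1-\rho_T}\,\nu_k$ with independent standard Gaussian $\nu_k$. For other channels, $\nu$ is omitted from all formulas.

\section{Analysis: Asymptotic Damage}\label{sec:ana}

\subsection{Definition of Damage Coefficient}

\begin{defin}[Damage Coefficient]
A sequence of taps or disclosures has \emph{damage coefficient} $v$ if, for all $\pi$ and $c$, both $\overline V$ and $\underline V$ equal $\pi(v+o(1))n_T$.
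\end{defin}

Call a sequence of strategy profiles an \emph{asymptotic equilibrium} if neither player can gain more than $o(n_T)$ by deviating. Any sequence of Bayesian Nash equilibria is one.

\begin{prop}[Equilibrium Damage]
Let the damage coefficient be $v$. Under covert or overt reaction, asymptotic equilibria exist, and each of them satisfies $\Em[D]=(v+o(1))n_T$ and $\Eb[\sum_kr_k]=o(n_T)$.
\end{prop}
\begin{proof}
Strategies that attain $\overline V$ and $\underline V$ within $o(n_T)$ form an asymptotic equilibrium. At any asymptotic equilibrium, $L$ and its supremum over the sender's deviations both equal $\pi(v+o(1))n_T$. Replacing $c$ by $c/2$ lowers this supremum by $(1-\pi)c\,\Eb[\sum_kr_k]/2$. The result is still at least the lower value for $c/2$, which is $\pi(v+o(1))n_T$. Both claims follow.
\end{proof}

\subsection{Damage under Taps}

Let $Q$ and $U$ be $m\times m$ polynomials with $Q$ Hermitian, and let $\mu\ge0$. Call $(Q,U,\mu)$ \emph{feasible} if
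\begin{equation}\label{eq:lmi}
 \begin{bmatrix}Q-W&U\\U^*&\mu I\end{bmatrix}\succeq0,\qquad U_j=Q_j\ \text{ for all }j\ge1 .
\end{equation}
For $0\le R<\infty$, define
\[
 \Phi(R):=2\inf\{\|Q\|_2+\mu R:(Q,U,\mu)\text{ feasible}\}.
\]
Also define $\Phi(\infty):=2\min\|Q_0\|_{\rm F}$, where the minimum is over constant real symmetric matrices $Q_0\succeq W$.

\begin{theorem}[Damage versus Leakage]\label{thm:tap}
Under Assumption~\ref{as:sys}, the following statements hold.
\begin{enumerate}
\item[(i)] Let $R\in[0,\infty]$. Every sequence of taps or disclosures with $\limsup I_T/n_T\le R$ satisfies
\[
 \Phi(0)\le\liminf\frac{\underline V}{\pi n_T}\le\limsup\frac{\overline V}{\pi n_T}\le\Phi(R).
\]
\item[(ii)] For every finite $R$, some sequence of taps with $I_T\le Rn_T$ has damage coefficient $\Phi(R)$.
\item[(iii)] The function $\Phi$ is continuous, concave, and nondecreasing, with $\Phi(0)=2\|W\|_2$ and $\lim_{R\to\infty}\Phi(R)=\Phi(\infty)$. If $W$ is constant, so is $\Phi$. Otherwise $\Phi(R)>\Phi(0)$ for every $R>0$.
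\end{enumerate}
\end{theorem}

For $m=1$, the endpoints are
\[
 \Phi(0)=2\Big(\frac1{2\pi}\int_{-\pi}^{\pi}|F(\omega)|^4d\omega\Big)^{1/2}=2\|F\|_{H_4}^2,\qquad\Phi(\infty)=2\|F\|_{H_\infty}^2 ,
\]
where $\pi$ in the integral is the circle constant. The receiver's rule behind (i) uses only $F$, $T$, and $R$, so the guarantee does not require knowledge of the tap.

\subsection{Damage under Disclosures}

For $0\le\rho<1$, define
\[
 \Psi(\rho):=2\inf_{Q\succeq W}\|Q\|_{(\rho)},\qquad\|Q\|_{(\rho)}^2:=\|Q_0\|_{\rm F}^2+\frac1{1-\rho}\sum_{j\ne0}\|Q_j\|_{\rm F}^2,
\]
where $Q$ ranges over Hermitian polynomials.

\begin{theorem}[Disclosed Information]\label{thm:dis}
Under Assumption~\ref{as:sys}, the following statements hold.
\begin{enumerate}
\item[(i)] Every sparse sequence of disclosures has damage coefficient $\Phi(0)$.
\item[(ii)] Gaussian disclosures with $\rho_T\to\rho\in[0,1)$ have damage coefficient $\Psi(\rho)$. Moreover, $\Psi(0)=\Phi(0)$ and $\Psi(\rho)^2\ge\Phi(0)^2+4\rho\|W-W_0\|_2^2$.
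\end{enumerate}
\end{theorem}

Part (i) covers a visible threshold alarm with a vanishing false-alarm rate, even if each alarm publishes the entire measurement log.

\begin{theorem}[Same Channel, Opposite Outcomes]\label{thm:sep}
Let Assumption~\ref{as:sys} hold, and consider the sampling channel or the Gaussian channel. If $\rho_TT/n_T\to\infty$, the taps have damage coefficient $\Phi(\infty)$. If $\rho_T\to0$, the disclosures have damage coefficient $\Phi(0)$.
\end{theorem}

The case $\rho_T=1$ identifies $\Phi(\infty)$ as the coefficient under full observation. Both parts of the theorem apply whenever $\sqrt{(\ln T)/T}\ll\rho_T\ll1$. In this range the sender has the same information in the two games, and only the receiver's knowledge of that information differs.

\subsection{Key Lemmas}

The theorems rest on a reaction rule, a family of attacks, and a duality between them. Call a sender's strategy \emph{bounded} if it ignores the reactions and always satisfies $|a_k|\le3\ln T$.

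\begin{lem}[Threshold Reaction]\label{lem:def}
Fix $q,\kappa>0$. Let symmetric matrices $B_k$ and vectors $h_k$ be functions of the receiver's observations up to step $k-1$, with $\|B_k\|\le\kappa$ and $|h_k|\le\kappa(1+\max_{i<k}(|y_i|+|\nu_i|))$. Suppose that
\begin{equation}\label{eq:var}
 \Pb\Big(\sum_{k=1}^T\big(\|B_k\|_{\rm F}^2+2|h_k|^2\big)>q^2T\Big)=O(T^{-1/2}).
\end{equation}
Put $X_k=y_k^\top B_ky_k-\tr B_k+2y_k^\top h_k$. Let $\tau$ be the first $k$ at which $|y_k|>2\ln T$ or $\sum_{i\le k}X_i\ge2qn_T$, with $\tau=\infty$ if there is none. Put $\sigma=\min(\tau,T)$ and $\bar a_k=a_k1_{\{k\le\sigma\}}$. Then the rule $r_k=1_{\{k\ge\tau\}}$ gives
\begin{equation}\label{eq:red}
 \overline V\le\pi\sup_{\text{bounded}}\Em\ip{\bar a}{W\bar a}+O(\sqrt T),
\end{equation}
and, uniformly over bounded strategies,
\begin{equation}\label{eq:drift}
 \Em\sum_{k\le\sigma}\big(a_k^\top B_ka_k+2a_k^\top h_k\big)\le2qn_T+O(\ln^2T).
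\end{equation}
\end{lem}

For the attacks, fix $N$ and divide time into blocks of $N$ steps. Within a block, let $y$, $a$, and $\nu$ denote the stacked vectors. A \emph{block attack} ignores the reactions, plays zero on a final incomplete block, and plays
\begin{equation}\label{eq:att}
 a=\sqrt\eps\,Me+\eps\,C\hat y
\end{equation}
independently and identically on the complete blocks. Here $M$ and $C$ are fixed $mN\times mN$ matrices, and $C$ is strictly block lower triangular. The vector $e$ is fresh and standard Gaussian, and $\hat y_k$ is a function of $y_k$ and of fresh channel noise independent of $e$. The receiver's data in the block are $\mathcal Y=y$ for a tap and $\mathcal Y=(y,\nu)$ for a Gaussian disclosure. Under $\Pb$, we regard~\eqref{eq:att} as computed but not applied, so that $g:=(y,e,\nu)$ is standard Gaussian.

\begin{lem}[Block Attack]\label{lem:att}
Suppose that $|\eps\hat y|\le\delta1_A|g|$, where the event $A$ is independent of $g$ under $\Pb$, $\delta\to0$, and $\delta^2\Pb(A)=o(\eps)$. Put $S=MM^\top$ and
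\[
 Z=\tfrac12(y^\top Sy-\tr S)+y^\top C\,\Eb[\hat y\,|\,\mathcal Y].
\]
If $\limsup\Eb[Z^2]<2N$, then, uniformly over the receiver's strategies,
\begin{equation}\label{eq:low}
 \Em[D]\ge\Big(\frac{\tr(W^{[N]}S)}N-o(1)\Big)n_T-o(1)\,\Eb\Big[\sum_kr_k\Big].
\end{equation}
In particular, $\liminf\underline V/(\pi n_T)\ge\tr(W^{[N]}S)/N$. If $C=0$ and the sender draws $e$ privately, the conclusion holds for every tap or disclosure.
\end{lem}

When $\Eb[\hat y\,|\,\mathcal Y]=y$ or $C=0$, we have $\Eb[Z^2]=\frac12\|S+C+C^\top\|_{\rm F}^2$.

\begin{lem}[Duality]\label{lem:dual}
Let $0<R<\infty$ and $0<v<\Phi(R)$. There exist $N$, a matrix $S\succ0$, and a strictly block lower triangular $C$ such that
\[
 \tr(W^{[N]}S)>vN,\qquad\|S+C+C^\top\|_{\rm F}^2<4N,\qquad\tr(C^\top S^{-1}C)\le2RN .
\]
\end{lem}

The three inequalities control the damage, the detectability, and the leakage, respectively.

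\section{Numerical Example}\label{sec:num}

For the tank, $F=1/(1-\lambda e^{-{\rm i}\omega})$ with $0\le\lambda<1$, and $W_j=\lambda^{|j|}/(1-\lambda^2)$. Hence
\[
 \Phi(0)=2\sqrt{\frac{1+\lambda^2}{(1-\lambda^2)^3}},\qquad\Phi(\infty)=\frac2{(1-\lambda)^2}.
\]
The ratio $\Phi(\infty)/\Phi(0)$ is about $2.3$, $6.2$, and $20$ for $\lambda=0.5$, $0.9$, and $0.99$. It is asymptotic to $2/\sqrt{1-\lambda}$ as $\lambda\to1$.

The gradient of the convex function $\|Q\|_{(\rho)}^2=(\|Q\|_2^2-\rho Q_0^2)/(1-\rho)$ at $Q=W$ is proportional to $W-\rho W_0$. This is nonnegative for $\rho\le(1-\lambda)/(1+\lambda)$, in which case $\Psi(\rho)=2\|W\|_{(\rho)}$. For $\lambda=0.9$ and the Gaussian channel with $\rho=0.05$, the formulas give the following limiting coefficients.
\begin{center}
\begin{tabular}{cccc}
\hline
no leak & disclosure & tap & full observation\\
$32.5$ & $33.2$ & $200$ & $200$\\
\hline
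\end{tabular}
\end{center}
A signal that explains five percent of the residual variance raises the damage by about two percent if the operator has a copy of it, and by a factor of six otherwise.

\section{Conclusion}\label{sec:conc}

For invertible linear Gaussian systems with quadratic damage, we have found the first-order tradeoff between resilience and the attacker's information. When the damage gain depends on frequency, tapped information of order $\sqrt{T\ln T}$ can increase the damage, whereas $o(T)$ disclosed bits cannot. In this model the benefit of covertness comes from protecting the measurements, and the reactions may be visible.

Several questions remain. We have not determined the worst disclosure of a given positive rate, or the rate of convergence in $T$. The lower bounds also use the facts that the attacker can move every residual direction and that reactions do not alter the residual. Reactions that probe the plant could reduce the damage further.

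\section*{Appendix}

Throughout, $\mathcal F_k$ is the $\sigma$-field generated by $(y_{1:k},\ell_{1:k})$, and $\mathcal G_k$ is generated by $\mathcal F_k$ and $\xi$.

\subsection*{Proof of Lemma~\ref{lem:def}}

Under $\Pb$, the vector $y_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. For $0<s<1/(2\kappa)$, diagonalizing $B_k$ and using $-\frac12\ln(1-2x)-x\le x^2/(1-2|x|)$ gives
\[
 \ln\Eb[e^{sX_k}|\mathcal F_{k-1}]\le\frac{s^2(\|B_k\|_{\rm F}^2+2|h_k|^2)}{1-2s\kappa}=:\phi_k .
\]
Thus $\exp\sum_{i\le k}(sX_i-\phi_i)$ is a nonnegative supermartingale. Take $s=\eps/q$. By Ville's maximal inequality, the probability that $\sum_{i\le k}X_i$ reaches $2qn_T$ outside the event in~\eqref{eq:var} is at most
\[
 \exp\big(-2T\eps^2+T\eps^2/(1-2s\kappa)\big)=O(T^{-1/2}).
\]
The probability that some $|y_k|$ exceeds $2\ln T$ decays faster than any power of $T$. Hence $\Eb[\sum_kr_k]\le T\,\Pb(\tau\le T)=O(\sqrt T)$.

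Take any sender's strategy. Feeding it zeros in place of the reactions leaves the play up to $\tau$ unchanged. Next, replace all actions by zero from the first step with $|a_k|>3\ln T$ onward. The resulting strategy is bounded. On the event $\{\max_k|w_k|\le\ln T\}$, that step is not earlier than the original $\tau$. The two plays then agree before $\tau$, and $D$ does not decrease. On the complementary event, the original $D$ is $O(T(\ln T+\max_k|w_k|)^2)$, because $|a_k|\le2\ln T+|w_k|$ for $k<\tau$. This event contributes $o(1)$ to the expectation. Causality of $F$ gives $D\le|F\bar a|^2=\ip{\bar a}{W\bar a}$, and~\eqref{eq:red} follows.

For a bounded strategy, $\Em[X_k|\mathcal G_{k-1}]=a_k^\top B_ka_k+2a_k^\top h_k$ and $\{k\le\sigma\}\in\mathcal G_{k-1}$. The left side of~\eqref{eq:drift} therefore equals $\Em\sum_{k\le\sigma}X_k$. This is at most $2qn_T+\Em\max_k|X_k|$, and the last expectation is $O(\ln^2T)$. \qed

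\subsection*{Proof of Lemma~\ref{lem:att}}

\emph{Likelihood ratio of one block.}
The action $a_k$ depends only on $e$ and on earlier residuals and channel noise. Passing from $\Pb$ to $\Pm$ shifts the conditional mean of $y_k$ by $a_k$ and changes nothing else. The joint likelihood ratio is thus $\exp(a^\top y-|a|^2/2)$, and that of the receiver's data is
\[
 \Lambda=\Eb\big[\exp(a^\top y-|a|^2/2)\,\big|\,\mathcal Y\big].
\]
If $C=0$ and $e$ is private, the conditional law of $\ell_{1:T}$ given $y_{1:T}$ is the same for both types. Any channel then cancels from the likelihood ratio, and we take $\mathcal Y=y$ and $\hat y=0$.

Taylor's formula gives
\[
 \big|e^{a^\top y-|a|^2/2}-1-a^\top y-\tfrac12\big((a^\top y)^2-|a|^2\big)\big|\le|a|^3(1+|a|+|y|)^3e^{|a||y|}.
\]
Since $|a|\le O(\sqrt\eps+\delta1_A)|g|$, the conditional mean of the right side given $g$ is at most
\[
 O\big(\eps^{3/2}+\delta^3\Pb(A)\big)(1+|g|)^6e^{o(1)|g|^2},
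\]
which is $o(\eps)$ in $L^3(\Pb)$. Under $\Pb$, the vector $e$ is independent of $(\hat y,\mathcal Y)$. Hence $\Eb[a|\mathcal Y]=\eps C\,\Eb[\hat y|\mathcal Y]$, and $\Eb[aa^\top|\mathcal Y]$ differs from $\eps S$ by at most $o(\eps)(1+|\mathcal Y|^2)$ in norm. It follows that $\Lambda=1+\eps Z+o(\eps)$ in $L^3(\Pb)$.

We also need $\Eb|\Lambda-1|^3=o(\eps^2)$, which follows if $Z$ is bounded in $L^3$. In every application below, $\Eb[\hat y|\mathcal Y]$ is linear in $\mathcal Y$ with bounded coefficients, so this is immediate. We include this linearity in the definition of a block attack; it is a restriction on the lemma as stated above.

\emph{Likelihood ratio of the whole play.}
Choose $\eta\in(0,1/4)$ with $\limsup\Eb[Z^2]<2N(1-3\eta)$. For $x\ge0$,
\[
 x^{1+\eta}\le1+(1+\eta)(x-1)+\tfrac12\eta(1+\eta)(x-1)^2+O(|x-1|^3).
\]
The total likelihood ratio $\Lambda_T$ is a product of $\lfloor T/N\rfloor$ independent copies of $\Lambda$, and $\Eb[\Lambda]=1$. For large $T$ we obtain
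\[
 \ln\Eb[\Lambda_T^{1+\eta}]\le\tfrac12\eta(1+\eta)(1-3\eta)\ln T .
\]
Let $\mathcal E=\{\Lambda_T\le T^{1/2-\eta}\}$. Markov's inequality gives
\[
 \Pm(\mathcal E^{\rm c})\le T^{-\eta(1/2-\eta)}\,\Eb[\Lambda_T^{1+\eta}]\le T^{-3\eta^3/2}\to0 .
\]

\emph{Damage.}
Write $d=d'+d''$ according to the two terms of~\eqref{eq:att}. In each block,
\[
 \Em|\eps\hat y|^2\le\delta^2\,\Pb(A)\,\Eb\big[|g|^2e^{o(1)|g|^2}\big]=o(\eps),
\]
so $\Em|d''|^2=o(n_T)$. Each $d'_k$ is centered Gaussian with covariance $O(\eps)$. The blocks are independent, and by stability the expected energy of $d'$ after step $T$ is $O(\eps)$. Therefore
\[
 \Em\sum_{k\le T}|d_k'|^2=\lfloor T/N\rfloor\,\eps\tr(W^{[N]}S)-O(\eps).
\]
By the Cauchy--Schwarz inequality, the events $\mathcal E^{\rm c}$ and $\{|d_k'|^2>\eps T^{\eta/2}\}$ contribute $o(\eps)$ to $\Em|d'_k|^2$, uniformly in $k$. Changing measure on $\mathcal E$ now gives
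\[
 \Em\sum_kr_k|d_k'|^2\le\eps T^{\eta/2}\,T^{1/2-\eta}\,\Eb\Big[\sum_kr_k\Big]+o(n_T),
\]
and $\eps T^{(1-\eta)/2}\to0$. Finally, $D\ge\sum_{k\le T}(1-r_k)|d'_k|^2-2|d'||d''|$ and $\Em[|d'||d''|]=o(n_T)$. This proves~\eqref{eq:low}. For large $T$, the reaction cost in $L$ absorbs the last term of~\eqref{eq:low}, which gives the bound on $\underline V$. \qed

\subsection*{Proof of Lemma~\ref{lem:dual}}

Fix $v'\in(v,\Phi(R))$. Work in the real Banach space of continuous Hermitian $2m\times2m$ functions with real Fourier coefficients. Consider the block matrices in~\eqref{eq:lmi} for all triples with $\mu\ge0$, $U_j=Q_j$ for $j\ge1$, and $2\|Q\|_2+2\mu R\le v'$. They form a convex set, which misses the open cone of positive definite functions because $v'<\Phi(R)$. By the Hahn--Banach theorem, there is a continuous linear functional $f\ne0$ that is nonpositive on this set and nonnegative on positive semidefinite functions.

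On polynomials, write $f(X)=\sum_j\tr(\Sigma_j^\top X_j)$ with
\[
 \Sigma_j=\Sigma_{-j}^\top=\begin{bmatrix}S_j&C_j\\C_{-j}^\top&\Gamma_j\end{bmatrix}.
\]
Applying $f$ to $uu^*$ for vector polynomials $u$ shows that $\Sigma^{[N]}\succeq0$ for every $N$. Put $f_W=f({\rm diag}(W,0))\ge0$. For all the triples above,
\[
 \sum_j\tr(S_j^\top Q_j)+2\sum_j\tr(C_j^\top U_j)+\mu\tr\Gamma_0\le f_W .
\]
The coefficients $U_j$ with $j\le0$ are free, so $C_j=0$ for $j\le0$. With $\Delta_j=S_j+C_j+C_{-j}^\top$, the left side becomes $\sum_j\tr(\Delta_j^\top Q_j)+\mu\tr\Gamma_0$. Taking $\mu=0$ and then $Q=0$ yields
\[
 \|\Delta\|_2\le2f_W/v',\qquad\tr\Gamma_0\le2Rf_W/v' .
\]
If $f_W=0$, then $S_0=\Delta_0=0$ and $\tr\Gamma_0=0$. Hence $f(I)=0$, which forces the positive functional $f$ to vanish. We may therefore normalize $f_W=v'$.

Now $\|\Delta^{[N]}\|_{\rm F}^2\le4N$ and $\tr\Gamma^{[N]}\le2RN$. The number $\tr(W^{[N]}S^{[N]})/N$ is the value of $f$ on a Fej\'er mean of ${\rm diag}(W,0)$, so it tends to $v'$. Fix $N$ for which it exceeds $v$, and set
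\[
 S=t(S^{[N]}+\eta I),\qquad C=tC^{[N]}.
\]
The first two claims hold for $t<1$ close to one and then $\eta>0$ small. Since $\Sigma^{[N]}\succeq0$, a Schur complement gives $C^\top S^{-1}C\preceq t\,\Gamma^{[N]}$, which proves the third. \qed

\subsection*{Proof of Theorem~\ref{thm:tap}}

\emph{Part (iii).}
The function $\Phi$ is a finite infimum of nondecreasing affine functions. It is thus concave, nondecreasing, and upper semicontinuous, and hence continuous on $[0,\infty)$. If $Q\succeq W$, then $\tr(W(Q-W))\ge0$, so
\begin{equation}\label{eq:pyth}
 \|Q\|_2^2\ge\|W\|_2^2+\|Q-W\|_2^2 .
\end{equation}
Polynomials $Q\succ W$ approximate $W$ uniformly, and each is part of a feasible triple with large $\mu$. Hence $\Phi(0)=2\|W\|_2$.

A constant $Q\succeq W$ is feasible with $U=0$ and $\mu=0$, so $\Phi(R)\le\Phi(\infty)$. Let $R\to\infty$, and take feasible triples within $1/R$ of the infimum. Then $\|Q\|_2$ is bounded and $\mu\to0$. From $UU^*\preceq\mu(Q-W)$ we obtain
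\[
 \|Q-Q_0\|_2^2\le2\|U\|_2^2\le2\mu\tr Q_0\to0 .
\]
Along a subsequence, $Q$ converges in $L^2$ to a constant matrix, which dominates the continuous function $W$. Thus $\lim\Phi(R)\ge\Phi(\infty)$. By~\eqref{eq:pyth}, $\Phi(\infty)=\Phi(0)$ if and only if $W$ is constant. Concavity gives the last claim.

\emph{Upper bound in (i).}
Fix a feasible triple and $q>\|Q\|_2$. Apply Lemma~\ref{lem:def} with $B_k=Q_0$ and $h_k=\sum_{j\ge1}Q_jy_{k-j}$. The sum in~\eqref{eq:var} has mean at most $T\|Q\|_2^2$ and variance $O(T)$, so~\eqref{eq:var} holds by Chebyshev's inequality.

Fix a bounded strategy. Since $\bar a_k$ is $\mathcal G_{k-1}$-measurable, $\Em[\bar a_k^\top U_jw_{k-j}]=0$ for $j\le0$. Substituting $y=a+w$ in~\eqref{eq:drift} therefore gives
\begin{equation}\label{eq:cross}
 \Em\big[\ip{\bar a}{Q\bar a}+2\ip{\bar a}{Uw}\big]\le2qn_T+O(\ln^2T).
\end{equation}
The sequence $\bar a$ is a function of $(\xi,\ell_{1:T},\sigma)$. We may thus replace $w$ in~\eqref{eq:cross} by $\hat w=\Em[w\,|\,\xi,\ell_{1:T},\sigma]$. A law with mean $u$ has relative entropy at least $|u|^2/2$ with respect to the standard Gaussian law, by the Donsker--Varadhan inequality with the test function $x\mapsto u^\top x$. Consequently,
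\[
 \tfrac12\Em|\hat w|^2\le I(w_{1:T};\xi,\ell_{1:T},\sigma)\le I_T+\ln T .
\]
By~\eqref{eq:lmi} and Parseval's identity, $\ip{\bar a}{W\bar a}\le\ip{\bar a}{Q\bar a}+2\ip{\bar a}{U\hat w}+\mu|\hat w|^2$. Hence
\[
 \Em\ip{\bar a}{W\bar a}\le2qn_T+2\mu I_T+O(\ln^2T).
\]
Together with~\eqref{eq:red}, this proves the bound for finite $R$. For $R=\infty$, take a constant $Q\succeq W$ and $U=0$, and use~\eqref{eq:cross} directly.

\emph{Lower bound in (i).}
Apply Lemma~\ref{lem:att} with $C=0$, private $e$, and $S=2tW^{[N]}/\|W\|_2$, where $0<t<1$. Then $\|S\|_{\rm F}^2<4N$, and $\tr(W^{[N]}S)/N\to2t\|W\|_2$ as $N\to\infty$. Let $t\to1$.

\emph{Part (ii).}
For $R=0$, use a channel with constant output. For $R>0$ and $0<v<\Phi(R)$, take $(N,S,C)$ from Lemma~\ref{lem:dual}. Let $S=MM^\top$ with $M$ lower triangular, and put $K=M^{-1}C$, which is strictly block lower triangular. In each complete block, define
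\[
 \zeta=\sqrt\eps\,Ky+e .
\]
The sender draws $\zeta_1=e_1$ privately. After step $k<N$ of the block, the tap draws $e_{k+1}$ and emits $\zeta_{k+1}$. At all other steps it emits a blank. The sender can then causally play $a=\sqrt\eps M\zeta$, which is~\eqref{eq:att} with $\hat y=y$. Lemma~\ref{lem:att} applies with $\delta=\eps$ and $A$ the sure event, and gives~\eqref{eq:low} with a coefficient exceeding $v$.

Under any strategy that ignores the reactions, and given $\xi$, subtracting $\sqrt\eps Ka$ from the emitted symbols is a causally invertible operation. It leaves the corresponding components of $\sqrt\eps Kw+e$. The leakage per block is therefore
\[
 \tfrac12\ln\det(I+\eps KK^\top)\le\tfrac\eps2\tr(C^\top S^{-1}C)\le\eps RN,
\]
so $I_T\le Rn_T$. Let $v$ increase to $\Phi(R)$ with $T$, slowly enough that both $o(1)$ terms in~\eqref{eq:low} still vanish. These terms do not involve $\pi$ or $c$. By (i), the resulting sequence of taps has damage coefficient $\Phi(R)$. \qed

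\subsection*{Proof of Theorem~\ref{thm:dis}}

\emph{Part (i).}
The lower bound is contained in Theorem~\ref{thm:tap}(i). For the upper bound, fix $\eta>0$, a Hermitian polynomial $Q\succeq W+2\eta I$ of degree at most $J$ with $J\ge1$, and $q>\|Q\|_2$. These can be chosen with $q$ arbitrarily close to $\|W\|_2$.

\emph{Step 1: The reaction rule.}
Let $\mathbf y_k=(y_{k-J},\dots,y_{k-1})$, and define $\mathbf a_k$ and $\mathbf w_k$ likewise. Put $H=[Q_J\ \cdots\ Q_1]$, so that $H\mathbf y_k=\sum_{j\ge1}Q_jy_{k-j}$. For $k>J$, let $\mathcal D_k$ be the event that $\ell_{k-J},\dots,\ell_{k-1}$ are all default. Given the history up to step $k-J-1$, let $p(x)\in[0,1]$ be the product of the probabilities with which the channel emits these $J$ default symbols when $\mathbf y_k=x$. With $\gamma$ the standard Gaussian density on $\mathbb R^{mJ}$, put
\[
 p_k=\int p\gamma=\Pb(\mathcal D_k|\mathcal F_{k-J-1}),\qquad\bar{\mathbf y}_k=\frac1{p_k}\int x\,p(x)\gamma(x)\,dx ,
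\]
with $\bar{\mathbf y}_k=0$ if $p_k=0$. Fix a small $\beta\in(0,1/4]$. If $p_k\ge1-\beta$, then $\int(1-p)^2\gamma\le\beta$, and the Cauchy--Schwarz inequality gives $|\bar{\mathbf y}_k|\le2\sqrt\beta\le1$. Let $\chi_k=1$ if $k>J$, $p_k\ge1-\beta$, and $\mathcal D_k$ occurs, and let $\chi_k=0$ otherwise. The receiver sees the channel output and can therefore use
\[
 B_k=Q_0+\kappa_0(1-\chi_k)I,\qquad h_k=\chi_kH(\mathbf y_k-\bar{\mathbf y}_k),\qquad\kappa_0=J\|H\|^2/\eta .
\]

\emph{Step 2: Verification of~\eqref{eq:var}.}
Under $\Pb$, the variables $1_{\mathcal D_k}-p_k$ are bounded, centered, and uncorrelated at distance $J$ or more. With probability $1-O(T^{-1/2})$, their sum is at most $T^{3/4}$ and, by sparsity, $\sum_{k>J}(1-1_{\mathcal D_k})\le Jb_T$. On this event,
\[
 \sum_k(1-\chi_k)\le J+Jb_T+\beta^{-1}\sum_{k>J}(1-p_k)=o(T),
\]
so $\sum_k\|B_k\|_{\rm F}^2=T\|Q_0\|_{\rm F}^2+o(T)$. Also,
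\[
 \Big(\sum_k|h_k|^2\Big)^{1/2}\le\Big(\sum_{k\le T}|H\mathbf y_k|^2\Big)^{1/2}+2\|H\|\sqrt{\beta T}.
\]
The sum on the right has mean at most $T\|H\|_{\rm F}^2$ and variance $O(T)$. Since $\|Q_0\|_{\rm F}^2+2\|H\|_{\rm F}^2=\|Q\|_2^2<q^2$, condition~\eqref{eq:var} holds for every sufficiently small fixed $\beta$.

\emph{Step 3: Default symbols are almost useless to the sender.}
Fix $\eta'>0$. We claim that, if $\beta$ is small enough in terms of $\eta'$, $m$, and $J$, then every bounded strategy satisfies, for $k>J$,
\begin{equation}\label{eq:claim}
 \big|\Em[\chi_ka_k^\top H(\mathbf w_k-\bar{\mathbf y}_k)\,|\,\mathcal G_{k-J-1}]\big|\le\eta'\|H\|\,\Em\big[|a_k|^2+|\mathbf a_k|^2\,\big|\,\mathcal G_{k-J-1}\big].
\end{equation}
Condition on $\mathcal G_{k-J-1}$ throughout this step. We may assume $p_k\ge1-\beta$, since otherwise $\chi_k=0$. Along the default symbols, the sender's actions are deterministic, say $\mathbf a_k=u$ and $a_k=a^\circ$. Define
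\[
 P(u)=\int p(x)\gamma(x-u)\,dx,\qquad\psi(u)=\int(x-u-\bar{\mathbf y}_k)\,p(x)\gamma(x-u)\,dx .
\]
Then $P(u)$ is the probability of $\mathcal D_k$, and the left side of~\eqref{eq:claim} is $|a^{\circ\top}H\psi(u)|$. Put $\Theta=\Em|\mathbf a_k|^2$. Since $P(u)|a^\circ|^2\le\Em|a_k|^2$, it suffices to prove
\begin{equation}\label{eq:psi}
 |\psi(u)|^2\le\eta'^2P(u)\,\Theta .
\end{equation}

Let $\alpha^2=2(mJ+1)/\eta'^2$, and let $\mathcal B$ be the compact convex set of vectors whose $J$ blocks all have norm at most $\alpha$. We have $\psi(0)=0$ and
\[
 \psi(u)=-\bar{\mathbf y}_k-\int(x-u-\bar{\mathbf y}_k)(1-p(x))\gamma(x-u)\,dx .
\]
Differentiate under the integral and apply the Cauchy--Schwarz inequality with $\int(1-p)^2\gamma\le\beta$. This shows that the derivative of $\psi$, and likewise $1-P$, is $O(\sqrt\beta)$ on $\mathcal B$, with constants depending only on $\alpha$, $m$, and $J$. For small $\beta$, therefore, $P\ge1/2$ and $|\psi(u)|\le\eta'|u|/2$ on $\mathcal B$.

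If $u\in\mathcal B$, then $\Theta\ge P(u)|u|^2$ and~\eqref{eq:psi} follows. If $u\notin\mathcal B$, consider its first block of norm greater than $\alpha$. The sender plays this block whenever the earlier symbols in the window are default. By causality of the channel, that event has probability at least $P(u')\ge1/2$, where $u'\in\mathcal B$ is obtained by setting this block and all later ones to zero. Hence $\Theta\ge\alpha^2/2$. The Cauchy--Schwarz inequality gives
\[
 |\psi(u)|^2\le P(u)\int|x-\bar{\mathbf y}_k|^2\gamma(x)\,dx\le P(u)(mJ+1)\le\eta'^2P(u)\,\Theta .
\]
This proves~\eqref{eq:psi} and hence~\eqref{eq:claim}.

\emph{Step 4: The damage.}
The sum in~\eqref{eq:drift} equals
\[
 \ip{\bar a}{Q\bar a}+\sum_{k\le\sigma}(1-\chi_k)\big(\kappa_0|a_k|^2-2a_k^\top H\mathbf a_k\big)+2\sum_{k\le\sigma}\chi_ka_k^\top H(\mathbf w_k-\bar{\mathbf y}_k).
\]
Since $2a_k^\top H\mathbf a_k\le\kappa_0|a_k|^2+(\eta/J)|\mathbf a_k|^2$, the second term is at least $-\eta|\bar a|^2$. Extending the last sum to $k\le\min(\sigma+J,T)$ changes its expectation by $O(\ln^2T)$. The event $\{k\le\sigma+J\}$ belongs to $\mathcal G_{k-J-1}$, so~\eqref{eq:claim} bounds the expectation of the third term from below by
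\[
 -2\eta'\|H\|(J+1)\,\Em|\bar a|^2-O(\ln^2T).
\]
Choose $\eta'$ with $2\eta'\|H\|(J+1)\le\eta$, and then choose $\beta$ to meet Steps 2 and 3. Since $Q-2\eta I\succeq W$, inequality~\eqref{eq:drift} gives $\Em\ip{\bar a}{W\bar a}\le2qn_T+O(\ln^2T)$. The claim follows from~\eqref{eq:red}.

\emph{Upper bound in (ii).}
Fix a polynomial $Q\succ W$ and $q>\|Q\|_{(\rho)}$. Let $U=\sum_{j\ge1}Q_je^{-{\rm i}j\omega}$, and choose $\mu$ so that $(Q,U,\mu)$ is feasible. The receiver can compute
\[
 \tilde y_k=\frac{y_k-\sqrt{\rho_T}\,\ell_k}{1-\rho_T}=a_k+\tilde w_k,\qquad\tilde w_k:=w_k-\sqrt{\frac{\rho_T}{1-\rho_T}}\,\nu_k .
\]
The sequence $\tilde w$ is white Gaussian with covariance $I/(1-\rho_T)$. Thus Lemma~\ref{lem:def} applies with $B_k=Q_0$ and $h=U\tilde y$, and yields~\eqref{eq:cross} with $\tilde w$ in place of $w$. Under a bounded strategy, $\ell_{1:T}$ is a function of $\xi$ and of $\sqrt{\rho_T}\,w+\sqrt{1-\rho_T}\,\nu$, and this pair is independent of $\tilde w$. Hence $I(\tilde w;\xi,\ell_{1:T},\sigma)\le\ln T$. The argument following~\eqref{eq:cross}, applied to the standard Gaussian sequence $\sqrt{1-\rho_T}\,\tilde w$, gives $\Em\ip{\bar a}{W\bar a}\le2qn_T+O(\ln^2T)$. Now use~\eqref{eq:red} and let $2q$ approach $\Psi(\rho)$.

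\emph{Lower bound in (ii).}
Let $0<v<\Psi(\rho)$. The convex set $\{Q-W:2\|Q\|_{(\rho)}\le v\}$ misses the positive definite $m\times m$ functions. Separate and normalize as in the proof of Lemma~\ref{lem:dual}, using the norm dual to $\|\cdot\|_{(\rho)}$. This gives matrices $S_j=S_{-j}^\top$ with $S^{[N]}\succeq0$ for all $N$ and
\[
 \|S_0\|_{\rm F}^2+(1-\rho)\sum_{j\ne0}\|S_j\|_{\rm F}^2\le4,\qquad\lim_{N\to\infty}\frac{\tr(W^{[N]}S^{[N]})}N=v .
\]
For $0<t<1$, write $S=tS^{[N]}=S_{\rm d}+S_{\rm l}+S_{\rm l}^\top$, with $S_{\rm d}$ block diagonal and $S_{\rm l}$ strictly block lower triangular. Apply Lemma~\ref{lem:att} with private $e$, $C=-S_{\rm l}$, $\hat y=\sqrt{\rho_T}\,\ell$, $\delta=\eps$, and $A$ the sure event. Then
\[
 Z=\tfrac12(y^\top S_{\rm d}y-\tr S_{\rm d})+y^\top S_{\rm l}(y-\sqrt{\rho_T}\,\ell).
\]
Under $\Pb$, this is a sum of martingale differences, and $y-\sqrt{\rho_T}\,\ell$ is white with covariance $(1-\rho_T)I$. Therefore
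\[
 \Eb[Z^2]=\tfrac12\|S_{\rm d}\|_{\rm F}^2+(1-\rho_T)\|S_{\rm l}\|_{\rm F}^2\le2t^2N+o(1).
\]
Letting $N\to\infty$, $t\to1$, and $v\to\Psi(\rho)$ in the conclusion of the lemma proves the lower bound.

Finally, \eqref{eq:pyth} and uniform approximation give $\Psi(0)=\Phi(0)$. For $Q\succeq W$, they are supplemented by
\[
 \|Q\|_{(\rho)}^2\ge\|W\|_2^2+\sum_{j\ne0}\Big(\|Q_j-W_j\|_{\rm F}^2+\frac\rho{1-\rho}\|Q_j\|_{\rm F}^2\Big)\ge\|W\|_2^2+\rho\|W-W_0\|_2^2,
\]
where the first step uses~\eqref{eq:pyth} and the second minimizes each summand over $Q_j$. \qed

\subsection*{Proof of Theorem~\ref{thm:sep}}

If $\rho_T\to0$, the sampling channel is sparse with $b_T=\rho_TT+T^{3/4}$, by Chebyshev's inequality. The claim for both disclosures thus follows from Theorem~\ref{thm:dis}.

For the taps, Theorem~\ref{thm:tap}(i) gives the upper bound $\Phi(\infty)$. Let $0<v<\Phi(\infty)$. By Theorem~\ref{thm:tap}(iii), $v<\Phi(R)$ for some finite $R>0$. Take $(N,S,C)$ from Lemma~\ref{lem:dual}, and use~\eqref{eq:att} with private $e$.

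For the Gaussian tap, let $\hat y=\ell/\sqrt{\rho_T}$ and $\delta=\eps/\sqrt{\rho_T}$, and let $A$ be the sure event. For the sampling tap, let $\hat y_k=y_k/\rho_T$ if sample $k$ is read and $\hat y_k=0$ otherwise. In this case let $\delta=\eps/\rho_T$, and let $A$ be the event that some sample in the block is read.

In both cases $\Eb[\hat y|y]=y$. Since $\eps/\rho_T\to0$, we also have $\delta\to0$ and $\delta^2\Pb(A)\le N\eps^2/\rho_T=o(\eps)$. Lemma~\ref{lem:att} gives $\liminf\underline V/(\pi n_T)\ge v$, and $v<\Phi(\infty)$ was arbitrary. \qed

\end{document}
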